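\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{A simple auction algorithm for Nash Social Welfare \\ with monotone submodular valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Li and Vondr\'ak's theorem that Nash Social Welfare with monotone submodular valuations admits a polynomial-time constant-factor approximation using value queries. The algorithm is a single deterministic ascending auction. It achieves the factor $2+\eps$ in time polynomial in the numbers of agents and items, $1/\eps$, and the bit length of the values.
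\end{abstract}

\section{Introduction}

This paper concerns the allocation problem below.

\paragraph{Nash Social Welfare (NSW).}
Each of $n$ agents has a nonnegative valuation $v_i$ on the subsets of $m$ indivisible items. The task is to choose disjoint bundles $S_1,\ldots,S_n$ for which
$$ \NSW(S_1,\ldots,S_n)=\Big(\prod_{i=1}^n v_i(S_i)\Big)^{1/n} $$
is as large as possible. The objective originates in Nash's theory of bargaining \cite{Nash50}. It is hard to approximate by the usual methods for welfare maximization, because one poorly served agent can ruin the whole product.

For additive valuations, Cole and Gkatzelis \cite{CG18} found the first constant-factor approximation by rounding a market equilibrium. Barman, Krishnamurthy and Vaish \cite{BKV18} later reached $e^{1/e}+\eps$ with an algorithm that adjusts prices and keeps the allocation integral.

For monotone submodular valuations, Garg, Kulkarni and Kulkarni \cite{GKK20} gave an $O(n\log n)$-approximation and showed that beating $e/(e-1)$ is NP-hard. Garg, Husi\'c and V\'egh \cite{GHV21} obtained a constant for the subclass of Rado valuations. Li and Vondr\'ak \cite{LV21} then settled the general case with a randomized $380$-approximation based on the multilinear extension. The simplest earlier proof of their theorem that we know is the deterministic $(4+\eps)$-approximation of Garg, Husi\'c, Li, V\'egh and Vondr\'ak \cite{GHLVV23}, which uses local search. Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV25} obtained the factor $5$ by cycle cancellation. All of these algorithms have three stages: they reserve some items by matching, distribute the others, and rematch the reserved items. A second line of work rounds a configuration LP and also handles weighted agents \cite{FL24,FHLZ25,BFHLZ25}. The best factor we are aware of, with or without weights, is the $3.56+\eps$ of Bei, Feng, Hu, Li and Zhang \cite{BFHLZ25}; see \cite{CFHLZ26} for a recent account.

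\paragraph{Our result and techniques.}

\begin{theorem}[Main Result]
\label{thm:main}
For every $\eps\in(0,1]$, Nash Social Welfare with monotone submodular valuations, given by value oracles, has a deterministic $(2+\eps)$-approximation algorithm. Its running time is polynomial in $n$, $m$, $1/\eps$ and the bit length of the values.
\end{theorem}

The algorithm is one loop with two rules. Items have prices and agents have target values. An agent below her target takes any item whose marginal value, as a fraction of her target, justifies raising its price. If there is no such item, she lowers her target. The analysis consists of two short inductions and one application of the AM-GM inequality. In comparison with \cite{GHLVV23}, both matching computations disappear, along with the alternating-path argument that relates them and the modified valuations on which the local search runs.

Several ingredients have precedents. Ascending auctions go back to \cite{KC82,DGS86}. Fu, Kleinberg and Lavi \cite{FKL12} used one to approximate the sum of submodular valuations within a factor of $2$. Garg, Husi\'c and V\'egh \cite{GHV19} used one to find fractional equilibria, which they rounded to approximate NSW for budget-additive separable concave valuations. Unit budgets, and the cancellation of high prices between the optimum and the solution, come from \cite{CG18}. Bounding an agent's spending up to one item is an idea of \cite{BKV18}. Bounding the relative value of a set by one plus its price, and then applying AM-GM, is how \cite{GHLVV23} analyzes local optima.

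What we add is the falling target. When an agent loses an item, the marginal values of other items can rise, so the usual condition that she wants nothing at the current prices is not preserved. We use this condition only at the moments when her target falls. It then yields an inequality that does not mention her bundle, and that therefore survives whatever is later taken from her.

The proof of Theorem~\ref{thm:main} is complete at the end of Section~\ref{sec:algorithm}. Two appendices give optional extensions. Appendix~\ref{app:start} chooses the starting prices and targets so that the number of queries and arithmetic operations is polynomial in $n$, $m$ and $1/\eps$ alone. Appendix~\ref{app:weights} extends Theorem~\ref{thm:main} to weighted agents.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $\cA$ for the set of agents, $\cG$ for the set of items, and $\OPT$ for the optimal Nash Social Welfare. We abbreviate $S\cup\{j\}$, $S\setminus\{j\}$ and $v(\{j\})$ to $S+j$, $S-j$ and $v(j)$. For a vector $p$ indexed by items, $p(S)=\sum_{j\in S}p_j$.

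\paragraph{Monotone Submodular Functions.}
The marginal value of an item is $v(j\mid S)=v(S+j)-v(S)$. A function $v:2^{\cG}\to\RR_+$ is monotone submodular if $v(j\mid T)\ge v(j\mid S)\ge 0$ whenever $T\subseteq S$ and $j\notin S$. We do not require $v(\emptyset)=0$. For any sets $S$ and $T$, adding the items of $T\setminus S$ to $S$ one at a time gives
\begin{equation}
\label{eq:submod}
v(T)\le v(S\cup T)\le v(S)+\sum_{j\in T\setminus S}v(j\mid S).
\end{equation}

\paragraph{Scaling.}
Oracle answers are rational numbers written in binary. If some $v_i$ is identically zero, every allocation is optimal. Otherwise, we divide each $v_i$ by the smallest positive number among $v_i(\emptyset)$ and $v_i(j)$, $j\in\cG$. This does not affect approximation factors. By \eqref{eq:submod} with $S=\emptyset$, a set of positive value has a subset of size at most one with positive value. Hence we may assume that
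$$ \text{every nonzero value lies in } [1,V], \qquad\text{where } V=\max_{i\in\cA}v_i(\cG). $$
In particular, $\OPT=0$ or $\OPT\ge1$. Note that $\log V$ is at most linear in the bit length of the values.

\section{Our algorithm and analysis}
\label{sec:algorithm}

\begin{algorithm}[htbp]
\caption{\bf Auction with falling targets}
\label{alg:auction}
\begin{algorithmic}[1]
\Procedure{Auction}{$\cA,\cG,v_1,\ldots,v_n,\delta$}
  \State $\gamma:=1+\delta$, \ $u_{\min}:=(22V)^{-n}$
  \State $S_i:=\emptyset$ and $u_i:=V$ for all $i\in\cA$; \ $p_j:=\delta/m$ for all $j\in\cG$
  \While{some agent $i$ has $v_i(S_i)<u_i$ and $u_i\ge u_{\min}$}
    \If{some item $j\notin S_i$ has $v_i(j\mid S_i)\ge\gamma p_ju_i$}
      \State move $j$ to $S_i$ (from its owner, if any) and set $p_j:=\gamma p_j$ \Comment{$i$ buys $j$}
    \Else
      \State $u_i:=u_i/\gamma$ \Comment{$i$ lowers her target}
    \EndIf
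  \EndWhile
  \State Return $(S_1,\ldots,S_n)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:auction} has a rational parameter $\delta\in(0,1]$. For a constant factor it is enough to take $\delta=1$, so that prices double and targets halve. We call $p_j$ the \emph{price} of item $j$ and $u_i$ the \emph{target} of agent $i$. The agent is \emph{unsatisfied} if $v_i(S_i)<u_i$. The threshold $u_{\min}$ serves only to stop the auction when $\OPT=0$.

A price changes only when its item is bought, and from then on the item always has an owner. So the items in $U=\cG\setminus\bigcup_iS_i$ still have their initial prices. If a partition is required, they can be given to anyone at the end. The analysis has three steps, each of which holds \emph{at all times}, meaning initially and after every iteration.

\paragraph{Step I: The agent's own bundle.}
Measured in units of her target, an agent's bundle is worth at least its price. Consequently she buys only while her bundle costs less than $1$.

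\paragraph{Step II: Arbitrary bundles.}
In the same units, no set $T$ is worth much more to her than $1+p(T)$.

\paragraph{Step III: Comparison with the optimum.}
Whatever an agent pays beyond $1$ can be charged to a single item. This excess contributes the same factor to the lower bound on our allocation and to the upper bound on the optimum, so it cancels. The remaining payments total at most $n$ and cost us a factor of $2$.

\subsection{Step I: The agent's own bundle}

\begin{lemma}
\label{lem:own}
At all times, for every agent $i$:
\begin{enumerate}
\item[(a)] $u_i\,p(T)\le v_i(T)$ for every $T\subseteq S_i$;
\item[(b)] if $S_i\neq\emptyset$ and $\ell$ is its most recently bought item, then $p(S_i-\ell)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds initially. The price of an item is fixed while $i$ holds it, and losing an item or lowering $u_i$ preserves (a). Suppose that $i$, holding $S_i$, buys $j$ at the new price $p_j$. Then for every $T\subseteq S_i$, submodularity and the buying rule give
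$$ v_i(T+j)\ge v_i(T)+v_i(j\mid S_i)\ge u_i\,p(T)+u_i\,p_j. $$
For (b), consider the moment just before $i$ last bought $\ell$. She already held all of $S_i-\ell$, at the present prices. She was unsatisfied, so by (a) her bundle at that moment cost less than $1$.
\end{proof}

\subsection{Step II: Arbitrary bundles}

\begin{lemma}
\label{lem:any}
At all times, $v_i(T)\le\gamma^2u_i\,(1+p(T))$ for every agent $i$ and every $T\subseteq\cG$.
\end{lemma}

\begin{proof}
Initially $v_i(T)\le V=u_i$. Prices only rise, so it suffices to check an iteration in which the target of $i$ falls, say from $\gamma u_i$ to $u_i$. In that iteration, $v_i(S_i)<\gamma u_i$ and $v_i(j\mid S_i)<\gamma^2u_ip_j$ for all $j\notin S_i$. The claim follows from \eqref{eq:submod} with $S=S_i$.
\end{proof}

\subsection{Step III: Comparison with the optimum}

\begin{lemma}
\label{lem:compare}
At all times,
$$ \OPT^n\le(2\gamma^2)^n\prod_{i\in\cA}\max\{u_i,v_i(S_i)\}\prod_{j\in U}(1+p_j). $$
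\end{lemma}

\begin{proof}
We split each price as $p_j=c_j+r_j$ with $c_j,r_j\ge0$. For $j\in U$, let $r_j=p_j$. For the most recently bought item $\ell$ of a nonempty bundle $S_i$, let $r_\ell=\max\{0,p(S_i)-1\}$, which is at most $p_\ell$ by Lemma~\ref{lem:own}(b). For all other items, let $r_j=0$. Then $c(S_i)\le1$ for each $i$ and $c(U)=0$, so $c(\cG)\le n$. Moreover, by Lemma~\ref{lem:own}(a),
\begin{equation}
\label{eq:lower}
u_i\prod_{j\in S_i}(1+r_j)=u_i\max\{1,p(S_i)\}\le\max\{u_i,v_i(S_i)\}.
\end{equation}
Let $(S_1^*,\ldots,S_n^*)$ be an optimal partition of $\cG$. By Lemma~\ref{lem:any},
$$ v_i(S_i^*)\le\gamma^2u_i\big(1+c(S_i^*)+r(S_i^*)\big)\le\gamma^2u_i\big(1+c(S_i^*)\big)\prod_{j\in S_i^*}(1+r_j). $$
The AM-GM inequality gives $\prod_i(1+c(S_i^*))\le(1+c(\cG)/n)^n\le2^n$. Multiplying over all agents, we get
$$ \OPT^n\le(2\gamma^2)^n\prod_{i\in\cA}u_i\prod_{j\in\cG}(1+r_j). $$
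Now group the last product according to the partition $S_1,\ldots,S_n,U$ and apply \eqref{eq:lower}.
\end{proof}

\subsection{Conclusion of the analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps$ is rational. Run Algorithm~\ref{alg:auction} with $\delta=\eps/8$.

Each iteration changes one target or one price by a factor of $\gamma$. Targets fall from $V$ and stay at least $u_{\min}/\gamma$. Prices rise from $\delta/m$ and, by the buying rule, stay at most $V/u_{\min}$. So the number of iterations is
$$ O\Big(\frac{m+n}{\delta}\Big(n\log(2V)+\log\frac m\delta\Big)\Big). $$
Each iteration uses $O(m+n)$ queries. Every target and price is its initial value times a power of $\gamma$ with polynomially bounded exponent, so it has polynomial bit length.

If $\OPT=0$, any output is optimal, so assume that $\OPT\ge1$. We have $\prod_{j\in U}(1+p_j)\le(1+\delta/m)^m\le e^\delta$. Therefore Lemma~\ref{lem:compare} gives, at all times,
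\begin{equation}
\label{eq:final}
1\le\OPT^n\le\alpha^n\prod_{i\in\cA}\max\{u_i,v_i(S_i)\},\qquad\text{where }\alpha=2\gamma^2e^\delta\le8e<22.
\end{equation}
Each factor of the product is at most $V$, and the factor of an unsatisfied agent $i$ equals $u_i$. Such an agent therefore has $u_i\ge(22V)^{-n}=u_{\min}$. Hence the loop ends only when $v_i(S_i)\ge u_i$ for all $i$, and then \eqref{eq:final} says that $\OPT\le\alpha\cdot\NSW(S_1,\ldots,S_n)$. Finally, $\alpha\le2e^{3\eps/8}\le2+\eps$.
\end{proof}

\section{Conclusion}

An ascending auction with falling targets approximates Nash Social Welfare within $2+\eps$ for monotone submodular valuations. The clearest remaining question is where the best factor lies between $e/(e-1)$ and $2$. For the sum of the valuations, the corresponding gap was closed by the continuous greedy algorithm \cite{Von08}, and it would be interesting to combine that method with falling targets. We also leave open whether the two extensions below can be combined, giving the factor $2+\eps$ for weighted agents with a number of operations that does not depend on the values.

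\appendix

\section{Removing the dependence on the size of the values}
\label{app:start}

\begin{theorem}
For (unweighted) Nash Social Welfare with monotone submodular valuations and $\eps\in(0,1]$, a $(2+\eps)$-approximation can be found deterministically with a number of value queries, arithmetic operations and comparisons polynomial in $n$, $m$ and $1/\eps$.
\end{theorem}

\begin{proof}
Add $n$ dummy items with zero marginal value for everyone, so that now $m>n$. Consider the bipartite graph of pairs $(i,j)$ with $v_i(j)>0$. If $\OPT>0$, it has a matching covering $\cA$: each agent has a neighbor in her optimal bundle, or else has $v_i(\emptyset)>0$ and can take a dummy. So we may assume that such a matching exists.

Apply the Hungarian method \cite{Kuhn55} to the weights $\ln v_i(j)$, multiplying and dividing values in place of adding and subtracting logarithms. In polynomially many operations, it returns a matching $\tau:\cA\to\cG$ and dual variables $a_i>0$, $q_j\ge1$. They satisfy $v_i(j)\le a_iq_j$ for all $i,j$, with equality on $\tau$, and $q_j=1$ for unmatched $j$. Thus $\prod_ia_i\prod_jq_j=\prod_iv_i(\tau(i))\le\OPT^n$. Some item is unmatched, so $v_i(\emptyset)\le a_i$. For nonempty $T$, \eqref{eq:submod} gives $v_i(T)\le\sum_{j\in T}v_i(j)$. Hence, for all $T$,
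\begin{equation}
\label{eq:dual}
v_i(T)\le a_i\max\{1,q(T)\}\le m\,a_i\prod_{j\in T}q_j.
\end{equation}

Let $\delta=\eps/8$ and $K=3(8m)^n(1+m/\delta)$. Run the auction with $u_{\min}=0$, starting from $u_i=Ka_i$ and $p_j=q_j/K$. Lemmas~\ref{lem:own}--\ref{lem:compare} use the initial targets and prices only in the base case of Lemma~\ref{lem:any}, which now follows from \eqref{eq:dual}. Dividing Lemma~\ref{lem:compare} by $\prod_ia_i\prod_jq_j$, we obtain at all times
\begin{equation}
\label{eq:warm}
1\le8^n\prod_{i\in\cA}z_i\prod_{j\in U}\Big(\frac1{q_j}+\frac1K\Big),\qquad\text{where } z_i=\frac{\max\{u_i,v_i(S_i)\}}{a_i\prod_{j\in S_i}q_j}.
\end{equation}
Here $z_i\le K$ by \eqref{eq:dual}. The last product, taken over any subset of $U$, is at most $(1+1/m)^m\le3$.

An unsatisfied agent has $z_i\le u_i/a_i$, so \eqref{eq:warm} gives $u_i\ge a_i/L$, where $L=3(8K)^n$. If she buys $j$, its new price is at most $v_i(j)/u_i\le Lq_j$. So each target and each price changes at most $1+\log_\gamma(KL)$ times, which is polynomial in $n$, $m$ and $1/\eps$.

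At the end all agents are satisfied, so $z_i\le m$ by \eqref{eq:dual}. For each $j\in U$, \eqref{eq:warm} then gives
$$ 1+\frac1{p_j}=K\Big(\frac1{q_j}+\frac1K\Big)\ge\frac{K}{3(8m)^n}=1+\frac m\delta. $$
Thus $p_j\le\delta/m$ on $U$, and Lemma~\ref{lem:compare} yields the same factor $\alpha\le2+\eps$ as before.
\end{proof}

\section{Weighted agents}
\label{app:weights}

\begin{theorem}
\label{thm:weights}
Let $v_1,\ldots,v_n$ be monotone submodular valuations given by value oracles, let $w_1,\ldots,w_n$ be positive rationals with sum $1$, and let $\eps\in(0,1]$. An allocation maximizing $\prod_iv_i(S_i)^{w_i}$ within a factor of $2+\eps$ can be found deterministically in time polynomial in $n$, $m$, $1/\eps$ and the bit length of the values and weights.
\end{theorem}

Here we measure prices on a logarithmic scale, as in the dual of the configuration LP of \cite{FL24,FHLZ25}. The splitting of prices in Step III is replaced by two properties of the function
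$$ h(x)=\begin{cases}x/2, & 0\le x\le1,\\[2pt] \frac12+\ln\frac{1+x}2, & x\ge1.\end{cases} $$

\begin{lemma}
\label{lem:h}
Let $x_1,\ldots,x_k\ge0$ have sum $s$.
\begin{enumerate}
\item[(a)] $\sum_th(x_t)\ge\frac12+\ln\frac{1+s}2$.
\item[(b)] If $x_1+\cdots+x_{k-1}\le1$, then $\sum_th(x_t)\le\frac12+\ln\max\{1,s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The line $x/2$ is tangent at $x=1$ to the concave function $\frac12+\ln\frac{1+x}2$. So $h$ is concave and is at least this function everywhere. As $h(0)=0$, concavity gives $\sum_th(x_t)\ge h(s)$, which proves (a).

Part (b) is trivial for $k=0$. Otherwise put $y=x_k$ and $x=s-y\le1$, so that $\sum_th(x_t)=x/2+h(y)$. We use the inequality $z/2\le\ln(1+z)$ for $z\in[0,1]$. If $y\le1$, the sum equals $s/2$ with $s\le2$, and (b) follows. If $y>1$, the sum is at most $\frac12+\ln\frac{(1+x)(1+y)}2$. This is at most $\frac12+\ln s$, because $2(x+y)-(1+x)(1+y)=(1-x)(y-1)\ge0$.
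\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Scale the values as in Section~\ref{sec:prelim}, and let $\delta=\eps/13$ and $\eta=\delta/(1+\lceil\log_2V\rceil)$. Replace each $w_i$ by $(1-\eta)w_i+\eta/n$. This changes the logarithm of any nonzero objective value by at most $\eta\ln V\le\delta$. So, at the cost of a factor $e^{2\delta}$, we may assume that $w_i\ge\eta/n$ for all $i$. Let $\OPT$ be the optimum for these weights.

We make the following changes to Algorithm~\ref{alg:auction}. Let $u_{\min}=(30V)^{-\lceil n/\eta\rceil}$ and $\Delta=\delta/m$. Prices start at $0$ and rise by $\Delta$ with each purchase. The \emph{bid} of agent $i$ for $j\notin S_i$ is $w_i\,h(v_i(j\mid S_i)/u_i)$. We compute a rational lower estimate of the bid with error at most $\Delta$, and $i$ may buy $j$ if the estimate is at least $p_j+\Delta$. If she can buy nothing, she divides her target by $\gamma$ as before. Prices never exceed $h(V/u_{\min})$ and targets stay at least $u_{\min}/\gamma$, so the running time is polynomial. We may again assume that $\OPT\ge1$.

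For $j\in S_i$, let $x_j$ be the ratio $v_i(j\mid S_i)/u_i$ just before $i$ last bought $j$. Then $p_j\le w_ih(x_j)$. The proof of Lemma~\ref{lem:own} used only that $p_j$ is fixed while $i$ holds $j$, and that $u_ip_j\le v_i(j\mid S_i)$ at the purchase. Hence that lemma holds with $x_j$ in place of $p_j$, and Lemma~\ref{lem:h}(b) gives
\begin{equation}
\label{eq:wlower}
p(S_i)\le w_i\Big(\frac12+\ln\frac{\max\{u_i,v_i(S_i)\}}{u_i}\Big).
\end{equation}
Next, we claim that at all times every set $T$ with $v_i(T)>0$ satisfies
\begin{equation}
\label{eq:wupper}
w_i\Big(\frac12+\ln\frac{v_i(T)}{2\gamma u_i}\Big)\le p(T)+2\Delta|T|.
\end{equation}
Initially the left side is negative, and prices only rise. Suppose that the target falls from $\gamma u_i$ to $u_i$, and put $y_j=v_i(j\mid S_i)/(\gamma u_i)$ for $j\notin S_i$. Since $i$ could buy nothing, $w_ih(y_j)\le p_j+2\Delta$. Since she was unsatisfied, \eqref{eq:submod} gives $v_i(T)\le\gamma u_i(1+y(T\setminus S_i))$. Now \eqref{eq:wupper} follows from Lemma~\ref{lem:h}(a).

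Sum \eqref{eq:wupper} over the bundles of an optimal partition, and bound $p(\cG)=\sum_ip(S_i)$ by \eqref{eq:wlower}. This shows that, at all times,
$$ 1\le\OPT\le2\gamma e^{2\delta}\prod_{i\in\cA}\max\{u_i,v_i(S_i)\}^{w_i}. $$
As $2\gamma e^{2\delta}<30$, an unsatisfied agent has $u_i\ge(30V)^{-1/w_i}\ge u_{\min}$. So all agents are satisfied at the end. The approximation factor for the original weights is therefore at most $2\gamma e^{4\delta}\le2e^{5\eps/13}\le2+\eps$.
\end{proof}

\end{document}
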